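# The Limits of Dialogue Efficiency Without Loss of Solution Quality in Random and Smoothed Case Libraries

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation dialogue can be terminated safely when no answers to the remaining questions could change the recommendation. We determine, to within a constant factor, how many questions the best attribute-selection strategy saves on average under this requirement. We assume independent answers, one regular local similarity measure on a finite set of values, and weights that are not too concentrated. The case library is either random or, for balanced measures, a random perturbation of an arbitrary library. With $m$ equally weighted attributes and $m\le n\le\exp(m^{1/4})$ cases, the optimal saving is $\Theta(\sqrt{m/\ln n}\,\ln\ln m)$, and for random libraries we find the leading constant. Fixed orders lose the factor $\ln\ln m$, while a simple strategy based on shortlists attains it. We also show that the optimal dialogue length in hindsight can be out of reach of every strategy.

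## 1 Introduction

In *conversational* case-based reasoning (CCBR), the system asks about one attribute at a time and must decide when it has heard enough [Aha *et al.*, 2001]. McSherry [2003] characterized the queries at which a recommender can stop with no risk to solution quality, and compared several strategies under this criterion. These included asking in order of decreasing importance (CCBR2) and a goal-driven strategy that maximizes the number of cases dominated by a target case (CCBR4). On two libraries with eight attributes, CCBR4 saved 35% and 25% of the questions. On the first, it came within 4% of the optimal dialogue length in hindsight.

These findings leave open how much *any* strategy can save as product descriptions grow. Work on related query problems compares strategies with the hindsight optimum, for example in the evaluation of Boolean formulas [Allen *et al.*, 2013] and the selection of a set of minimum uncertain weight [Megow and Schlöter, 2022]. Such ratios do not tell us how many questions go unasked. The concentration of distances in high dimensions [Beyer *et al.*, 1999] suggests that there will be few, but does not account for a strategy's freedom to choose them.

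We answer the question for random libraries and, in the spirit of smoothed analysis [Spielman and Teng, 2004], for perturbations of arbitrary libraries. Under the assumptions in Section 2.3, we give a formula for the order of the optimal saving in terms of the weights and the number of cases. We know of no earlier bounds on this quantity. For equal weights, our results are as follows.

| Strategy | Expected number of questions saved |
|---|---|
| Best fixed order | $\Theta(\sqrt{m/\ln n})$ |
| CCBR4, with random or fixed tie-breaking | $O(\sqrt{m/\ln n}\,\ln\ln\ln n)$ |
| Best possible strategy | $\Theta(\sqrt{m/\ln n}\,\ln\ln m)$ |

Thus every strategy asks all but a vanishing fraction of the questions. Even so, when $n$ is polynomial in $m$, the saving of CCBR4 can be improved by an unbounded factor.

In Section 2, we describe the model. In Section 3, we count the close rivals of the best case, and in Section 4 we derive a limit that applies to all strategies. In Section 5, we analyze existing strategies and show how to reach the limit. In Section 6, we examine the hindsight benchmark. Section 7 concludes.

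## 2 Safe Dialogues in Product Recommendation

### 2.1 Similarity Measures

There are $n$ cases and a set $A$ of $m$ attributes, each with values in a finite set $V$, where $|V|\ge2$. We write $C_a$ and $Q_a$ for the values of $a$ in a case $C$ and a query $Q$. If $Q$ specifies the attributes in $A_Q$, then
$$Sim(C,Q)=\sum_{a\in A_Q}w_a\,(1-d(C_a,Q_a)).$$
The measure is *regular*: $d$ is a metric with values in $[0,1]$. The weights are positive and the largest is 1. We put $w(B)=\sum_{a\in B}w_a$ and $W=\sum_{a\in A}w_a^2$.

### 2.2 When Is Termination Safe?

Let $Q^*$ be the user's full-length query, $Q$ the part elicited so far, and $U=A-A_Q$ the set of unasked attributes. The set of cases most similar to $Q$ is $rs(Q)$. Termination is *safe* if $rs(Q^+)=rs(Q)$ for every completion $Q^+$ of $Q$.

**Definition 1** *The slack in the triangle inequality is $\tau(x,y,z)=d(x,z)+d(z,y)-d(x,y)$. For cases $C,C'$, we define*
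$$T_U(C,C')=\sum_{a\in U}w_a\,\tau(C_a,Q^*_a,C'_a).$$

Note that $0\le\tau(x,y,z)\le2d(x,z)$. The following lemma restates the dominance criterion of McSherry [2003] in terms of $Q^*$.

**Lemma 1** *If termination is safe and $C\in rs(Q^*)$, then for every case $C'$,*
$$Sim(C,Q^*)-Sim(C',Q^*)\ge T_U(C,C').$$
*Conversely, termination is safe if some $C$ satisfies this inequality strictly for all $C'\ne C$.*

**Proof** The left side minus the right side equals
$$Sim(C,Q)-Sim(C',Q)-\sum_{a\in U}w_a\,d(C_a,C'_a).$$
By the triangle inequality, this is the minimum of $Sim(C,Q^+)-Sim(C',Q^+)$ over all completions. It is attained by completing $Q$ with the values of $C'$. Both statements follow. □

### 2.3 Case Libraries and Users

Fix a distribution $\nu$ that gives every value in $V$ positive probability. The answers $Q^*_a$ are drawn from $\nu$, independently of each other and of the library. With $Y,Z$ independent draws from $\nu$, let
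$$g(x)=E\,d(x,Y),\qquad \mu=E\,g(Y),\qquad \sigma^2=E\,(d(Z,Y)-g(Y))^2>0.$$

To form the library, we start from an *arbitrary* library and replace each entry independently, with probability $\varepsilon$, by a draw from $\nu$. We consider two models.

- In the **random model**, $\varepsilon=1$, and $d$ and $\nu$ are unrestricted. This is leave-one-out evaluation on $n+1$ random cases.
- In the **smoothed model**, $0<\varepsilon<1$ and the measure is *balanced*: the mean and variance of $d(x,Y)$ do not depend on $x$. Nominal (match or mismatch) and cyclic attributes are balanced when $\nu$ is uniform.

Results apply to both models unless stated otherwise. Throughout, we assume that for some fixed $\alpha\in(0,1]$,
$$W\ge m^{\alpha},\qquad m\le n\le\exp(W^{1/4}). \tag{1}$$
Asymptotic notation refers to $m\to\infty$ with $V,d,\nu,\varepsilon,\alpha$ fixed. It is uniform over $n$, the weights, the starting library, and the strategy. We write $\omega=1/(\varepsilon\min_x\nu(x))\ge2$.

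### 2.4 Measures of Dialogue Efficiency

A *strategy* selects questions using the library, the answers so far, and any random choices of its own. It stops only when termination is safe, and its *saving* is $E|U|$.

**Definition 2** *Let $\Delta=\sigma\sqrt{W/(2\ln n)}$ and $\ell(x)=\ln\ln(x+16)$. For $i\ge0$, let*
$$A_i=\{a:2^{-i-1}<w_a\le2^{-i}\},\qquad m_i=|A_i|,\qquad u_i=2^i\Delta.$$
*We define*
$$\Phi_0=\sum_i\min\{m_i,u_i\},\qquad \Phi=\sum_i\min\{m_i,\;u_i\,\ell(m_i/u_i)\}.$$

We will show that the best fixed order saves $\Theta(\Phi_0)$ questions and the best strategy saves $\Theta(\Phi)$.

By (1), $\Delta/\ln n=\Omega(W^{1/8})$. We call a probability *negligible* if it is $e^{-\Omega(\Delta)}$. Such a probability is smaller than any fixed power of $1/n$, and remains negligible after a union bound over $n^{O(\ln m)}$ events.

We use the standard inequalities of Chernoff, Hoeffding, Bernstein and McDiarmid [Boucheron *et al.*, 2013], and in particular the following consequence of Hoeffding's inequality.

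**(H)** Consider at most $n^2$ sums over a set $B\subseteq A$, each with independent mean-zero terms, the term for $a$ having absolute value at most $2w_a$. The largest absolute sum is $O\big((\ln n\sum_{a\in B}w_a^2)^{1/2}\big)$, both in root mean square and with probability at least $1-n^{-3}$.

## 3 Counting the Rivals of the Best Case

Define the *score* of a case $C$ by
$$X_C=\sum_{a\in A}w_a\xi_{C,a},\qquad \xi_{C,a}=g(Q^*_a)-d(C_a,Q^*_a).$$
Differences in score are differences in similarity to $Q^*$. In both models, $\xi_{C,a}$ has mean 0, variance $\sigma^2$, and absolute value at most 1.

Rank the cases by score, breaking ties in a fixed order. Let $X_{\max}$ be the best score, $G_j$ the gap between ranks 1 and $j+1$, and $N(x)$ the number of cases with score at least $X_{\max}-x$.

For independent scores, extreme value theory suggests that $G_j\approx\Delta\ln j$. Our scores may be strongly correlated, so we argue by exponential change of measure. This technique is classical. For related work on near-maximizers of Gaussian vectors, see Ding *et al.* [2015] and Shen [2027], the latter using a Cameron–Martin comparison. The gap $G_1$ is also central to the smoothed analysis of Beier and Vöcking [2006].

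Put $h=2\Delta\ln n$, so that $\sigma^2W=h\Delta$. Given $0<t\le2\ln n$, let $\delta=t/h\le1/\Delta$. Let $P_C$ be the distribution of the library and the user that has density
$$L_C=\exp(\delta X_C-\psi_C(\delta)),\qquad \psi_C(\delta)=\ln E\,e^{\delta X_C},$$
with respect to the original distribution $P$. Taylor expansion gives $0\le\psi_C(\delta)=(1+o(1))\,\delta^2h\Delta/2$.

**Lemma 2** *There are constants $0<\gamma<1<\Gamma$ with the following property. For any fixed $t_0>0$, any $t\in[t_0,2\ln n]$ and any $C$, the distributions $P$ and $P_C$ can be coupled so that, except with negligible probability, passing from $P$ to $P_C$ increases $X_C-X_{C'}$ by more than $\gamma t\Delta$ and less than $\Gamma t\Delta$ for every $C'\ne C$. In the random model, any $0<\gamma<1<\Gamma$ will do.*

**Proof** The *column* of $a$ consists of $Q^*_a$ and the values of $a$ in all cases. Columns are independent under both distributions. The density of the column of $a$ under $P_C$ is $1+\delta w_a\xi_{C,a}+O(\delta^2w_a^2)$. We can therefore couple the columns independently so that each changes with probability $O(\delta)$.

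The increase in $X_C-X_{C'}$ is then a sum of bounded independent terms. Its variance is $O(\delta W)=O(t\Delta)$, and its mean is
$$\delta\,E[X_C(X_C-X_{C'})]+O(\delta^2W)=(\rho+o(1))\,t\Delta,\qquad \rho=\frac{E(X_C-X_{C'})^2}{2\sigma^2W}\le2.$$

For fixed $x\ne y$, the event $C_a=Q^*_a=x$, $C'_a=y$ has probability at least $\omega^{-3}$. So $\rho$ is bounded below by a positive constant. In the random model, $\xi_{C,a}$ and $\xi_{C',a}$ are independent with mean zero given $Q^*_a$, so $\rho=1$. Bernstein's inequality and a union bound over $C'$ complete the proof. □

**Lemma 3** *There is a constant $K>1$ such that, for any fixed $t_0>0$ and all large $m$:*

*(a) $E\,N(t\Delta/K)\le e^t$ for $t_0\le t\le\ln m$;*

*(b) $E\,G_j\le K\Delta(\ln j+O(1))$ for $1\le j\le\ln^2m$.*

*In the random model, any fixed $K>1$ will do.*

**Proof** Fix $\theta\in(0,1)$ and let $K=\Gamma/(\theta^2\gamma)$. In the random model, this can be any number above 1.

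*Step 1: Close rivals are few.* If $C$ is within $\gamma t\Delta$ of the best score and the coupling succeeds, then $C$ ranks first under $P_C$. Hence
$$E\,N(\gamma t\Delta)\le\sum_CP_C(C\text{ ranks first})+o(1). \tag{2}$$
The sum is at most $E\,e^{\delta X_{\max}}$. As $\psi_C(1/\Delta)=(1+o(1))\ln n$, Jensen's inequality gives
$$E\,e^{\delta X_{\max}}\le\Big(\sum_CE\,e^{X_C/\Delta}\Big)^{\delta\Delta}=e^{(1+o(1))t}.$$
Replacing $t$ by $t/(K\gamma)$, where $K\gamma>1$, proves (a).

*Step 2: The best score is large.* Take $t=2\theta\ln n$. Under $P_C$, the score $X_C$ has mean $(\theta+o(1))h$ and variance $O(W)=o(h^2)$. So $\ln L_C/\ln n\to\theta^2$ in probability, and $P_C(L_C>n^\theta)=o(1)$. By (2),
$$E\,N(\theta\gamma h)\le n^\theta+o(n)=o(n).$$
By Chebyshev's inequality, the expected number of scores below $-h/(\ln n)^{1/4}$ is also $o(n)$. With probability $1-o(1)$ some case is in neither group, and then $X_{\max}\ge(\theta\gamma-o(1))h$.

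Changing the column of $a$ changes $X_{\max}$ by at most $2w_a$. By McDiarmid's inequality, $X_{\max}$ deviates from its mean by any fixed positive multiple of $h$ with probability $n^{-\Omega(1)}$. Since the preceding argument applies to every $\theta<1$, we obtain $E\,X_{\max}\ge(\gamma-o(1))h$, and so
$$P(X_{\max}<\theta\gamma h)=n^{-\Omega(1)}. \tag{3}$$

*Step 3: Large gaps are rare.* Let $1\le t\le t_1=\sqrt{\ln n}$. Let $F_C$ be the event that $C$ ranks first, $X_C\ge\theta\gamma h$, and $G_j>\Gamma t\Delta$. As $\psi_C(\delta)=o(t)$, we have $L_C\ge e^{\theta^2\gamma t}$ on $F_C$.

If $F_C$ occurs under $P_C$ and the coupling succeeds, then $C$ is among the first $j$ cases under $P$. Thus
$$P(F_C)\le e^{-\theta^2\gamma t}P_C(F_C)\le e^{-\theta^2\gamma t}\big(P(C\text{ is among the first }j)+1/n\big).$$
Summing over $C$ and using (3),
$$P(G_j>\Gamma t\Delta)\le(j+1)e^{-\theta^2\gamma t}+n^{-\Omega(1)}.$$
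Integration gives $E\min\{G_j,\Gamma t_1\Delta\}\le K\Delta(\ln j+O(1))$.

Finally, $E\,G_j^2=O(h^2)$ by (H). By the Cauchy–Schwarz inequality, the event $G_j>\Gamma t_1\Delta$ contributes at most $O(h)e^{-\Omega(t_1)}=o(\Delta)$ to $E\,G_j$. This proves (b). □

Since $N(x)\ge1$ for $x\ge0$, part (a) implies that for each fixed $t>0$ and all large $m$,
$$P(G_1\le t\Delta/K)\le e^t-1. \tag{4}$$
In particular, the best case is unique with probability $1-o(1)$.

## 4 Limits on the Number of Questions Saved

An attribute is easy to leave unasked if the leading cases agree on it. However, a group of about $\ln m$ cases is diverse on almost every attribute, and the first $\ln m$ rivals trail the best case by only about $\Delta\ln\ln m$. The next lemma makes this precise.

**Lemma 4** *Fix $\kappa\in(0,\varepsilon)$. Let $B$ be a fixed set of attributes with weights at most $b\le1$. Then for every strategy,*
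$$E\,w(U\cap B)\le\frac{K\Delta}{\kappa\mu}\big(\ell(b|B|/\Delta)+O(1)\big).$$

**Proof** Call an attribute *narrow* for a set $S$ of $j$ cases if some value $z$ occurs there in fewer than $\kappa\nu(z)j$ of them. For fixed $S$, attributes are narrow independently. Each is narrow with probability at most $|V|e^{-cj}$, for a constant $c>0$. Let
$$s=\Delta/b,\qquad j=\Big\lceil\tfrac2c\ln\big(e|V|(|B|/s+1)\big)\Big\rceil.$$
Then $j=O(\ln m)$ and $\ln j\le\ell(|B|/s)+O(1)$. By Chernoff's bound, at least $s$ attributes of $B$ are narrow for $S$ with probability at most
$$\big(e|B||V|e^{-cj}/s\big)^s\le e^{-cjs/2}.$$
So, except with negligible probability, *every* set of $j$ cases has fewer than $s$ narrow attributes in $B$. Their total weight is at most $\Delta$.

Let $\bar\tau(x,z)=E\,\tau(x,Y,z)\ge0$, and note that $E\,\bar\tau(x,Z)=\mu$ for every $x$. Define
$$\bar T_U(C,C')=\sum_{a\in U}w_a\bar\tau(C_a,C'_a),\qquad R=\max_{C,C'}\big|T_U(C,C')-\bar T_U(C,C')\big|.$$
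Let $C$ rank first and let $S$ consist of the next $j$ cases. If $a$ is not narrow for $S$, then the average of $\bar\tau(C_a,C'_a)$ over $C'\in S$ is at least $\kappa\mu$. Averaging Lemma 1 over $S$ gives, except with negligible probability,
$$\kappa\mu\,\big(w(U\cap B)-\Delta\big)\le G_j+R. \tag{5}$$

It remains to bound $R$. Condition on the library, the strategy's random choices, and the answers received. Then $U$ is determined, and the answers on $U$ are still independent draws from $\nu$. By (H) and Jensen's inequality,
$$E\,R=O\big(\sqrt{\ln n\cdot E\,w(U)}\big).$$
Taking $B=A$ and $b=1$ in (5), and using Lemma 3(b), we obtain
$$E\,w(U)\le O(\Delta\ln\ln m)+O\big(\sqrt{\ln n\cdot E\,w(U)}\big).$$
It follows that $E\,w(U)=O(\Delta\ln\ln m)$, and hence
$$E\,R=o(\Delta). \tag{6}$$
The result for general $B$ now follows from (5), (6) and Lemma 3(b). □

**Theorem 1** *Under (1), every strategy saves $O(\Phi)$ questions. In the random model with equal weights, every strategy saves at most $(1+o(1))\,\Delta\ln\ln m/\mu$.*

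**Proof** Apply Lemma 4 with $B=A_i$ and $b=2^{-i}$. As all weights in $A_i$ exceed $2^{-i-1}$, we have $E|U\cap A_i|=O(u_i\ell(m_i/u_i))$. Also $|U\cap A_i|\le m_i$, and summing over $i$ gives the first statement. For the second, take $B=A$ and let $K$ and $\kappa$ approach 1. □

The requirement of certainty is essential to this limit.

**Proposition 1** *With equal weights, omitting any fixed set of $o(m/\ln^2n)$ attributes gives $rs(Q)=rs(Q^*)$ with probability $1-o(1)$.*

**Proof** By (H), with probability $1-o(1)$ the omitted attributes contribute $o(\Delta)$ to every score. The result follows from (4). □

For $n$ polynomial in $m$, accepting a vanishing risk of error thus saves $m^{1-o(1)}$ questions, while safe termination saves at most $m^{1/2+o(1)}$.

## 5 Attribute-Selection Strategies

### 5.1 Fixed Orders

A *fixed order* is one chosen independently of the random library and the user. Examples are a random order and the order used by CCBR2.

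**Theorem 2** *Under (1), every fixed order saves $O(\Phi_0)$ questions, and CCBR2 saves $\Theta(\Phi_0)$.*

**Proof** Given the order, $U\cap A_i$ is a final segment of $A_i$. There are at most $m$ nonempty segments of this kind. Two cases differ on any given attribute with probability at least $1/\omega$. So, except with negligible probability, every two cases differ on at least a fraction $1/(2\omega)$ of each such segment of length at least $\Delta$.

Now $\bar\tau(x,z)\ge\nu(x)\tau(x,x,z)=2\nu(x)d(x,z)$. Applying Lemma 1 to the first two cases therefore gives
$$|U\cap A_i|\le\Delta+O\big(2^i(G_1+R)\big).$$
By Lemma 3(b) and (6), $E|U\cap A_i|=O(u_i)$, which proves the upper bound.

For the lower bound, let $k$ be the largest number such that the $k$ lightest attributes have total weight at most $\Delta$. Then $\lfloor\Delta\rfloor\le k<m$, and the next attribute has weight $x>\Delta/(k+1)$. The classes with $2^{-i}<x$ contain at most $k$ attributes. The remaining classes have $\sum u_i\le2\Delta/x$. Hence $\Phi_0\le3k+2$.

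When only the $\lfloor k/(6K)\rfloor$ lightest attributes remain, $T_U(C,C')\le2w(U)\le\Delta/(3K)$ for all $C,C'$. By Lemma 1 and (4), termination is then safe with probability at least $2-e^{1/3}>1/2$. □

### 5.2 Goal-Driven Selection

CCBR4 keeps a target case in $rs(Q)$. It selects the attribute that would maximize the number of cases dominated by the target, if the user's answer were the target's value. Here $C$ *dominates* $C'$ if its current lead over $C'$ exceeds $\sum_{a\in U}w_ad(C_a,C'_a)$. A limitation of this rule is that it gives no guidance until dominance becomes possible.

**Theorem 3** *Under (1) with equal weights, if CCBR4 breaks ties uniformly at random or by a fixed order, then it saves $O(\Delta\ln\ln\ln n)$ questions.*

**Proof** For as long as all attributes tie, CCBR4 follows a fixed order, which is uniformly random in the first case. Condition on this order. Let $B$ be its last $\lceil\lambda\sqrt{m\ln n}\rceil$ attributes, where $\lambda$ is a large constant.

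By (H) and Chernoff's bound, two facts hold with probability $1-O(n^{-2})$:

- On every initial segment of the order, every lead is $O(\sqrt{m\ln n})$.
- Every two cases satisfy $\sum_{a\in B}d(C_a,C'_a)=\Omega(|B|)$.

The implied constants do not depend on $\lambda$. For large enough $\lambda$, at each point of the order before $B$, termination is unsafe and no single answer could make any case dominated. By induction, CCBR4 asks about every attribute outside $B$, so $U\subseteq B$.

As $|B|/\Delta=O(\ln n)$, Lemma 4 gives $E|U|=O(\Delta\ln\ln\ln n)+O(m/n^2)$. □

### 5.3 Selection Based on Shortlists

The strategy in Figure 1 sets aside some *pools* of attributes and uses the other attributes to identify the likely rivals. Its parameters are disjoint pools $B_r$, shortlist lengths $J_r$ and quotas $k_r$, all chosen in advance. The whole dialogue takes $O(nm)$ arithmetic operations.

```
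algorithm Shortlist
begin
    ask about every attribute outside the pools
    rank the cases by similarity to the current query Q
    for each pool B_r do
        S_r ← the first J_r cases
        U_r ← the first k_r attributes of B_r on which all
              cases in S_r agree (or as many as exist)
    ask about every remaining attribute that is in no U_r
    if termination is not safe then ask about the rest
    recommend rs(Q)
end
```

Figure 1. Attribute selection based on shortlists.

**Lemma 5** *Suppose that the squared weights in the pools sum to $O(W^{1/16}\Delta)$. Then there is $\eta=o(\Delta)$ such that, with probability $1-o(1)$, the following holds for all $r$ and $x\ge0$: if $N(x+\eta)\le J_r$, then $S_r$ contains every case with score at least $X_{\max}-x$.*

**Proof** By (H), with probability $1-o(1)$ the pools contribute at most $\eta/2$ in absolute value to every score, where $\eta=O((W^{1/16}\Delta\ln n)^{1/2})=o(\Delta)$. If $X_C\ge X_{\max}-x$, then $C$ and all cases that the algorithm ranks above it are counted in $N(x+\eta)$. □

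**Theorem 4** *Under (1), the better of CCBR2 and Shortlist, with suitable parameters, saves $\Omega(\Phi)$ questions. The optimal saving is therefore $\Theta(\Phi)$.*

**Proof** For $r\ge0$, let $J_r=16^{2^r}$ and $p_r=\omega^{2J_r}$. The *level* of $A_i$ is the largest $r$, if any, with
$$p_r\le\min\{m_i/u_i,\;W^{1/16}\}.$$
For large $m$, classes with no level have $m_i/u_i<p_0$, and so contribute $O(\Phi_0)$ to $\Phi$. A class of level $r$ has $p_{r+1}>(m_i/u_i)^{\alpha/16}$, and so $\ell(m_i/u_i)=O(2^r)$.

For each level $r$ that occurs, let $i(r)$ be the largest index of a class with that level. As the $u_i$ grow geometrically,
$$\Phi=O\Big(\Phi_0+\sum_r2^ru_{i(r)}\Big).$$
By Theorem 2, it suffices to show that Shortlist saves $\Omega(\sum_r2^ru_{i(r)})$ questions.

Let $B_r$ consist of $\lfloor p_ru_{i(r)}\rfloor$ attributes of $A_{i(r)}$, and let $k_r=\lfloor2^ru_{i(r)}/(8K)\rfloor$. The squared weights in the pools sum to at most $2W^{1/16}\Delta$, and $w(U_r)\le2^r\Delta/(8K)$.

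Any $J_r$ given cases agree on an attribute with probability at least $\omega^{-J_r}=p_r^{-1/2}$. So they agree on at least $\sqrt{p_r}\,u_{i(r)}/2\ge2k_r$ attributes of $B_r$ in expectation. Since $J_r=O(\ln m)$, Chernoff's bound and a union bound over all possible shortlists show that all quotas are filled, except with negligible probability.

By Lemma 3(a) and Markov's inequality, $N(2^r\Delta/K)\le J_r$ holds at all occurring levels with probability at least
$$1-\sum_{r\ge0}(e/16)^{2^r}>0.79.$$
So by Lemma 5 and (4), with probability at least $3/4$ all of the following hold:

- The quotas are filled.
- The best case $C$ is unique.
- Each $S_r$ contains every case within $2^r\Delta/(2K)$ of the best score.

Let $U=\bigcup_rU_r$, and consider a rival $C'$ that trails $C$ by $G>0$. It can differ from $C$ on $U_r$ only if $2^r<2KG/\Delta$. Therefore
$$T_U(C,C')\le2\sum_{r:\,2^r<2KG/\Delta}\frac{2^r\Delta}{8K}<G.$$
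By Lemma 1, termination is safe, and $\sum_rk_r$ questions are saved. □

**Corollary 1** *Under (1) with equal weights, the optimal saving is $\Theta(\sqrt{m/\ln n}\,\ln\ln m)$ and CCBR2 saves $\Theta(\sqrt{m/\ln n})$. With weights proportional to $1,2,\dots,m$, both savings are $\Theta(m^{3/4}/(\ln n)^{1/4})$.*

**Proof** With equal weights, only $A_0$ is nonempty. In the second case, $W=\Theta(m)$ and $m_i\le m2^{-i}$. The terms of $\Phi$ with $2^i\ge\sqrt{m/\Delta}$ thus sum to $O(\sqrt{m\Delta})$. The others are at most $2^i\Delta\,\ell(4^{-i}m/\Delta)$, and also sum to $O(\sqrt{m\Delta})$. A class with $2^i=\Theta(\sqrt{m/\Delta})$ contributes $\Omega(\sqrt{m\Delta})$ to $\Phi_0\le\Phi$. □

The second pattern of weights is the one used for the PC library in [McSherry, 2003]. With such weights, no strategy improves on the saving of CCBR2 by more than a constant factor in our models.

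For equal weights and random libraries, we can also identify the leading constant.

**Theorem 5** *Under (1), in the random model with equal weights, the optimal saving is*
$$(1+o(1))\,\frac{\sigma}{\mu}\sqrt{\frac{m}{2\ln n}}\;\ln\ln m.$$

**Proof** The upper bound is in Theorem 1. For the lower bound, fix $\theta\in(0,1)$ and $K>1$. Run Shortlist with one pool of $\lfloor m^{1/16}\Delta\rfloor$ attributes and
$$J=\Big\lfloor\frac{\ln m}{32\ln\omega}\Big\rfloor,\qquad k=\Big\lfloor\frac{\theta^3\Delta\ln J}{K\mu}\Big\rfloor.$$

A fixed set $S$ of $J$ cases agrees on $\Omega(m^{1/32}\Delta)$ attributes of the pool in expectation. Except with negligible probability, it therefore agrees on at least $k$. Let $U(S)$ be the first $k$ of them.

Fix $C\in S$ and $C'\notin S$. Given the values of the cases in $S$, the quantity $T_{U(S)}(C,C')$ is a sum of $k$ independent terms in $[0,2]$, each with mean $\mu$. By Hoeffding's inequality and a union bound, except with negligible probability,
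$$T_{U(S)}(C,C')\le\mu k/\theta\le\theta^2\Delta\ln J/K \tag{7}$$
for all such $S,C,C'$ simultaneously.

By Lemma 3(a), $N(\theta\Delta\ln J/K)\le J$ with probability at least $1-J^{\theta-1}$. So by Lemma 5 and (4), with probability $1-o(1)$ the actual shortlist contains the unique best case $C$, and every case outside it trails $C$ by at least $\theta\Delta\ln J/K-o(\Delta)$. This exceeds the bound in (7). For rivals inside the shortlist, $T_U(C,C')=0$. Termination is therefore safe by Lemma 1.

The saving is at least $(1-o(1))k$. As $\ln J=\ln\ln m-O(1)$, the result follows by letting $\theta$ and $K$ approach 1. □

## 6 The Hindsight Benchmark

McSherry [2003] obtains the optimal dialogue length for a user by trying every order of the attributes. Equivalently, the *hindsight saving* is the expected size of the largest set $U$ for which termination is safe, where $U$ is chosen with knowledge of $Q^*$. Its behavior depends on the constant
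$$\mu^*=\min_{x,y}E\,\tau(x,y,Z).$$

**Theorem 6** *Assume (1).*

*(a) If $\mu^*>0$, the hindsight saving is $\Theta(\Phi)$. In the random model with equal weights, its ratio to the optimal saving of a strategy tends to $\mu/\mu^*$.*

*(b) If $\mu^*=0$, the hindsight saving is $\Omega(m)$.*

**Proof** (a) In the proof of Lemma 4, if $a$ is not narrow for $S$, then the average of $\tau(C_a,Q^*_a,C'_a)$ over $C'\in S$ is at least $\kappa\mu^*$, whatever the answer $Q^*_a$. So (5) holds for every safe $U$, with $\mu^*$ in place of $\mu$ and without $R$. The upper bounds follow as in Theorem 1. The lower bound $\Omega(\Phi)$ follows from Theorem 4.

For the sharp lower bound, let $x,y$ attain $\mu^*$. Repeat the proof of Theorem 5 with $\mu^*$ in place of $\mu$, forming $U(S)$ from attributes on which all cases in $S$ have value $x$ and the user's answer is $y$. Each attribute qualifies with probability at least $\nu(y)\omega^{-J}$, so there are enough of them. Given $Q^*$ and the values in $S$, the terms of $T_{U(S)}(C,C')$ are independent with mean $\mu^*$. The rest of the proof is unchanged.

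(b) There are $x,y$ with $\tau(x,y,z)=0$ for all $z$. By Chernoff's bound, with probability $1-o(1)$ every case $C$ has $\Omega(m)$ attributes with $C_a=x$ and $Q^*_a=y$. Let $U$ be this set of attributes for the best case $C$. Then $T_U(C,C')=0$ for all $C'$. Termination is safe whenever the best case is unique, which has probability $1-o(1)$. □

For nominal attributes with $v\ge3$ equally likely values, $\mu/\mu^*=(v-1)/(v-2)$, so hindsight is a good benchmark when $v$ is large.

On the other hand, $\mu^*=0$ for binary attributes. It is also 0 for numeric attributes with $d(x,y)$ proportional to $|x-y|$, as can be seen by taking $x$ and $y$ to be the extreme values. In a random library with equally weighted attributes of either kind, hindsight saves a constant fraction of the questions, while every strategy saves a vanishing fraction.

## 7 Conclusions

For the random and smoothed libraries of Section 2.3, we have shown that the optimal saving under safe termination is $\Theta(\Phi)$. This order of magnitude is the same whatever library is perturbed. It exceeds the saving of importance order by a factor of at most $O(\ln\ln m)$, and that factor is attained with equal weights. In that case, for libraries of polynomial size, a shortlist of rivals saves asymptotically more than goal-driven selection by dominance counts.

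These results are asymptotic, and make no numerical prediction for libraries with eight attributes. They also depend on the user's answers being independent. The optimal saving for correlated preferences, and for perturbed libraries with unbalanced measures, remains open.
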